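\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ri}{ri}

\title{Prescribed facial dimensions from concentric cylinders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roshchina, Sang and Yost proved that every finite increasing sequence of positive integers lists the positive dimensions of the faces of some compact convex set. We give a short direct proof. If $n$ is the last term of the sequence, take the subset of $\R^n$ defined by $x_{m+1}^2+\dots+x_n^2\le n-m$, where $m$ runs over zero and the terms of the sequence. The smallest face containing a point of this set has dimension equal to the first $m$ for which equality holds at that point. The construction simplifies one of Roshchina and Tun\c{c}el, and the same argument also proves their version of the theorem for facially exposed sets.
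\end{abstract}

\section{Introduction}

A cube in $\R^n$ has faces of all dimensions from $0$ to $n$, while a Euclidean ball has only the dimensions $0$ and $n$. Roshchina, Sang and Yost \cite{RSY} showed that every pattern between these two extremes belongs to some compact convex set. The aim of this note is to write down sets for which this can be checked in a few lines.

A \emph{face} of a closed convex set $C\subset\R^n$ is a closed convex subset $F$ that contains the points $y,z\in C$ whenever it meets the open segment $(y,z)$. For example, the maximisers of a linear function over $C$ form a face, since a linear function that is maximal at an inner point of a segment is constant on it. Such a face is called \emph{exposed}. The dimension of a face $F$ is that of its affine hull, and its \emph{relative interior} $\ri F$ is its interior within this hull. The only result quoted in the proof is that a nonempty convex set in $\R^n$ has nonempty relative interior \cite[Theorem~6.2]{Rockafellar}.

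We know of two earlier constructions. The original one \cite{RSY} is inductive. It embeds the set already built in a larger space and adds a Euclidean ball. A lemma that decomposes the faces of a Minkowski sum excludes unwanted dimensions, and a separate argument with a supporting hyperplane shows that the old dimensions survive. Roshchina and Tun\c{c}el \cite[Section~2]{RT} intersect the unit ball with the off-centre cylinders
$$
(x_{m+1}+c)^2+x_{m+2}^2+\dots+x_n^2\le r^2,
$$
one for each required dimension $0<m<n$, where $c>0$ and $1+c>r>(c^2+\sqrt2\,c+1)^{1/2}$. They show that no two of the cylinder boundaries meet in the ball, and then apply lemmas on the faces of intersections and of direct sums. Their sets have the further property that all proper faces are exposed. More recently, Ma and Sun \cite{MaSun} prescribed the facial dimensions of a convex body and of its polar simultaneously, using the theorem of \cite{RT} as an ingredient.

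The idea of cutting a ball with one cylinder for each dimension, along nested coordinate subspaces, is taken from \cite{RT}. Our contribution is the observation that the boundaries need not be kept apart. However many of them pass through a point, the first one determines the face. We can therefore centre all the cylinders at the origin and list the faces directly. This removes the parameters and the separation estimate, and it requires neither induction nor any description of the faces of sums, products or intersections.

In three dimensions the construction starts from the ball $x_1^2+x_2^2+x_3^2\le3$, whose pattern of positive facial dimensions is $(3)$. Cutting it with the cylinder $x_2^2+x_3^2\le2$ gives $(1,3)$, cutting it with the slab $x_3^2\le1$ gives $(2,3)$, and making both cuts gives $(1,2,3)$. In the last case the points $(1,1,1)$, $(0,1,1)$, $(0,0,1)$ and $(0,0,0)$ lie in the relative interiors of faces of dimensions $0$, $1$, $2$ and $3$ respectively.

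\section{Main Result}

The statement to be proved is \cite[Theorem~1]{RSY}.

\begin{theorem}\label{thm:main}
Let $d_1<d_2<\dots<d_k$ be positive integers. There is a compact convex set in $\R^{d_k}$ whose nonempty faces have exactly the dimensions $0,d_1,\dots,d_k$.
\end{theorem}

The empty sequence, if one allows it, is realised by a point. To see that our list of faces is complete we use a textbook fact \cite[Corollary~18.1.2]{Rockafellar}, whose proof we include.

\begin{lemma}\label{lem:ri}
If faces $F$ and $G$ of a closed convex set have a common relative interior point $x$, then $F=G$.
\end{lemma}

\begin{proof}
For $y\in F\setminus\{x\}$, the segment from $y$ to $x$ extends beyond $x$ within $F$. Since $G$ is a face containing $x$, we get $y\in G$. Hence $F\subset G$, and by symmetry $G\subset F$.
\end{proof}

The proof of the theorem rests on the first inequality that is tight at a given point. Because a ball is round, this inequality fixes all the coordinates that appear in it. The other coordinates can move, since the later inequalities do not involve them and the earlier ones are strict.

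\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $n=d_k$ and $D=\{0,d_1,\dots,d_k\}$. Write $x_{>m}=(x_{m+1},\dots,x_n)$ and, with the Euclidean norm, let
\begin{equation}\label{eq:C}
C=\{x\in\R^n \mid \|x_{>m}\|^2\le n-m \ \text{ for all } m\in D\}.
\end{equation}
This set is closed and convex, and it is bounded because $0\in D$. The inequality with index $n$ reads $0\le0$. So for each $x\in C$ there is a least index $m=m(x)\in D$ at which equality holds, and we set
$$
F_x=\{y\in C\mid y_{>m}=x_{>m}\}.
$$

\emph{The set $F_x$ is a face.} Every $y\in C$ satisfies $\|y_{>m}\|\le\|x_{>m}\|$, which can be rewritten as
$$
\|x_{>m}-y_{>m}\|^2\le 2\langle x_{>m},\,x_{>m}-y_{>m}\rangle .
$$
Thus $F_x$ is the set of maximisers of $y\mapsto\langle x_{>m},y_{>m}\rangle$ over $C$.

\emph{Its dimension is $m(x)$.} A small change of $x_1,\dots,x_m$ keeps $x$ in $C$: the inequalities with index below $m$ are strict at $x$, and the others do not involve these coordinates. Hence $F_x$ is a neighbourhood of $x$ in the $m$-dimensional affine space $\{y\mid y_{>m}=x_{>m}\}$. So $\dim F_x=m$ and $x\in\ri F_x$.

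\emph{The dimensions that occur are exactly those in $D$.} Any nonempty face $F$ has a point $x\in\ri F$. Then $F=F_x$ by Lemma~\ref{lem:ri}, and so $\dim F\in D$. Conversely, given $d\in D$, let $x=(0,\dots,0,1,\dots,1)$ with exactly $d$ zeros. At this point the inequalities with index below $d$ hold strictly and the others hold with equality. Therefore $x\in C$ and $\dim F_x=m(x)=d$.
\end{proof}

\section{Exposed faces and unions of faces}

The proof lists all the faces of $C$, so further properties of this set can be read off from it. We record two.

First, the assumption $0\in D$ was used only to make $C$ bounded. Let $D$ be any nonempty finite set of nonnegative integers, and put $n=\max D$. The same proof shows that \eqref{eq:C} is a closed convex set whose nonempty faces have exactly the dimensions in $D$. Each nonempty face other than $C$ is some $F_x$ with $m=m(x)<n$, and it is exposed by the function $y\mapsto\langle x_{>m},y_{>m}\rangle$, which is nonzero because $\|x_{>m}\|^2=n-m$. Once the trivial inequality with index $n$ is dropped, $C$ is defined by $|D|-1$ convex quadratic inequalities, and it is compact if $0\in D$. This recovers all the assertions of \cite[Theorem~1.1]{RT}.

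Second, Roshchina, Sang and Yost also consider the Hausdorff dimension of the union of all faces of a given dimension \cite[Section~3]{RSY}. For the set \eqref{eq:C} and any $m\in D$ with $m<n$, the union of the $m$-dimensional faces has Hausdorff dimension $n-1$. Indeed, these faces all lie in the smooth hypersurface $S=\{x\mid\|x_{>m}\|^2=n-m\}$. Let $p\in S$ be the point whose only nonzero coordinate is $p_{m+1}=\sqrt{n-m}$. All inequalities with index other than $m$ and $n$ hold strictly at $p$. Hence every $x\in S$ near $p$ belongs to $C$ and has $m(x)=m$, so the union contains a nonempty relatively open subset of $S$.

\end{document}
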